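# Deep Homomorphism Networks and Logic via Two Counting Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ten Cate, Funk, Kimelfeld, Lutz, Schönherr, and Soeteman characterized Deep Homomorphism Networks (DHNs) with max and sum aggregation in terms of the unary negation fragment of first-order logic and its counting extension. We give a short, self-contained proof of all three parts of their theorem, with one construction in each direction. Newton's identities turn counting quantifiers into sums over homomorphisms. Conversely, the number of tuples that satisfy a formula equals the number of counting quantifier prefixes under which the formula is true. The proof uses no normal forms, auxiliary logics, embedding networks, or Lovász' homomorphism count theorem.

## 1 Introduction

Graph Neural Networks (GNNs) pass messages along edges, and their expressive power is closely tied to modal logic [1, 8]. Deep Homomorphism Networks [11] pass messages along homomorphic images of arbitrary patterns. Since a pattern is a conjunctive query, DHNs apply directly to relational databases, and one may ask which logics describe them.

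The central answer is Theorem 7 of ten Cate et al. [3]. With max aggregation, DHNs capture the unary negation fragment UNFO [13] and its modal form HML. With sum aggregation, they subsume the counting extensions UNFOC and GHML. On bounded degree, connected sum-DHNs capture connected GHML.

The proof in [3], the only one we know of, takes a separate route for each statement. The first uses the normal form theorem of [13]. The second translates UNFOC successively into GHML, the unary quantifier alternation fragment, embedding modal logic, a strict form of that logic, and embedding networks with max and then sum aggregation. It reaches DHNs by Lovász' theorem. The third introduces a logic with tuple counting, compares it with GHML in both directions, and describes neighborhoods by Lovász' theorem.

**Our contributions.** We replace these routes by two direct arguments. From formulas to networks, we give up computing the truth values of subformulas with several free variables. It suffices to compute a natural number that is positive exactly when the subformula holds. A single induction does this for all three statements. From networks to formulas, we take the finiteness argument that [3] uses for max aggregation and extend it to sums by a one-line counting identity.

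No result of [3] or [13] is assumed, and the equivalence of UNFO and HML comes out as a by-product. The first construction also handles equality and negated atoms, and hence the unary quantifier alternation fragment. Section 3 explains the two identities and their origins. Complete proofs are in the appendix.

## 2 Preliminaries

**Databases and Patterns.** Fix a finite relational schema. A *database* $D$ is a finite set of facts, and $\mathsf{adom}(D)$ is the set of values in them. It has *degree at most $B$* if no value lies in more than $B$ facts. A *pointed database* $D^v$ has a distinguished value $v\in\mathsf{adom}(D)$.

A *pattern* $F^x$ is a pointed database that may also have values lying in no fact, as in the constructions of [3]. It is *connected* if its values form a connected graph when any two that share a fact are joined. The set $\mathsf{Hom}(F^x,D^v)$ consists of the fact-preserving maps from the values of $F$ to $\mathsf{adom}(D)$ that send $x$ to $v$.

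**Deep Homomorphism Networks.** A *query* $(F^x,\mu,\mathsf{agg})$ has a transformation function $\mu_z:\mathbb R^d\to\mathbb R^{d'}$ for each value $z$ of $F$. Given an embedding $\lambda:\mathsf{adom}(D)\to\mathbb R^d$, its result at $v$ is

$$\mathsf{agg}\,\Big\{\!\!\Big\{\ \prod_z\mu_z(\lambda(h(z)))\ \Big|\ h\in\mathsf{Hom}(F^x,D^v)\Big\}\!\!\Big\}.$$

Products and aggregation act component-wise, and the empty multiset yields $0$. A *layer* computes a new embedding by applying a combination function to the results of finitely many queries. A *DHN* starts with the empty vector at every value, runs finitely many layers, and applies a $\{0,1\}$-valued classification function.

A *max-DHN* or *sum-DHN* uses only that aggregation, and a *connected* DHN uses only connected patterns. Put $\sigma(s)=\min(1,\max(0,s))$. A DHN is *simple* if each transformation and combination function is a rational affine map followed by $\sigma$ in every component, and classification compares one component with a rational threshold. In general, all these functions are arbitrary.

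**Logics.** *UNFOC* formulas are built from relational atoms by $\wedge$, $\vee$, quantifiers $\exists^{\ge k}y$ with $k\ge1$, and negation of formulas with at most one free variable. *UNFO* allows only $k=1$. *GHML* is the fragment of UNFOC given by

$$\varphi(x)::=\neg\varphi(x)\ \mid\ \varphi(x)\vee\varphi(x)\ \mid\ \exists^{\ge k_1}y_1\cdots\exists^{\ge k_m}y_m\bigvee_i\psi_i(x,\bar y),$$

where $m\ge0$ and each $\psi_i$ is a conjunction of relational atoms and GHML formulas $\chi(z)$ over the variables $x,\bar y$. *HML* is the fragment of UNFO obtained by requiring a single $\psi_i$ and all $k_j=1$.

A GHML formula is *connected* if, in every subformula of the last kind, the relational atoms of each $\psi_i$ form a connected pattern on the values $x,\bar y$. A formula $\varphi(x)$ and a DHN are *equivalent* if they accept the same pointed databases. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

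**Remark 1.** Connectedness must involve all quantified variables, as it does in the appendix of [3]. Otherwise $\exists^{\ge2}y\,P(x)$ would be connected, although no connected DHN distinguishes $\{P(a)\}$ from $\{P(a),P(b)\}$ at $a$. For $m=0$, [3] also asks that some atom mention $x$. This makes no difference: every value lies in a fact, so we may take a disjunction over the relations and positions in which $x$ could occur.

## 3 Logical Characterizations of Max- and Sum-DHNs

The result we reprove is the following.

**Theorem 2** ([3, Theorem 7]).

1. *A property expressible by one of UNFO, HML, max-DHNs, and simple max-DHNs is expressible by all four.*
2. *Every UNFOC formula $\varphi(x)$, and hence every GHML formula, has an equivalent simple sum-DHN.*
3. *For every $B$, connected GHML, connected sum-DHNs, and simple connected sum-DHNs express the same properties of pointed databases of degree at most $B$.*

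The obstacle in going from formulas to networks is that a DHN applies thresholds at values, never at tuples. Consider

$$\exists^{\ge2}y\,\exists z\,\big(E(x,y)\wedge E(y,z)\wedge E(z,x)\big).$$

Let $t(x,y)$ be the number of witnesses $z$. A DHN has no place to store the bit $[t(x,y)>0]$, but it does not need to. The formula holds exactly when

$$\Big(\sum_y t(x,y)\Big)^2-\sum_y t(x,y)^2>0,$$

and the left side is a difference of two homomorphism counts.

In general, let $e_k$ be the $k$-th elementary symmetric polynomial in finitely many numbers $a_b\in\mathbb N$, and let $p_j=\sum_b a_b^{\,j}$. Then $e_k>0$ exactly when at least $k$ of the numbers are positive. Moreover, $e_k$ is obtained from the $p_j$ by *Newton's identities*

$$e_0=1,\qquad k\,e_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}\,p_j.\tag{1}$$

These hold however many numbers there are. To see this, compare coefficients of $s^{k-1}$ in $f'(s)=f(s)\sum_b a_b/(1+sa_b)$, where $f(s)=\prod_b(1+sa_b)$.

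The ingredients of this step have a history. Linear combinations of homomorphism counts are the quantum graphs of [9]. Dvořák [5] translates counting logic into them, using interpolation to obtain exact truth values on graphs of a given size. Tracking only positivity removes the dependence on size. Reading $\vee,\wedge,\exists$ as $+,\cdot,\sum$ is semiring semantics [7]. Brinke, Dawar, and Pago [2] combine it with Möbius inversion, a close relative of (1), to characterize homomorphism indistinguishability. Power sums encode multisets in the networks of [12], and storing one truth value per layer goes back to [1].

In the converse direction, the obstacle is that a sum-DHN counts tuples, whereas GHML counts one variable at a time. (The template logic of Luo and Virtema [10] has tuple counting built in.) The gap is closed by the identity

$$\sum_{y_1,\dots,y_m}[\psi]\;=\sum_{k_1,\dots,k_m\ge1}\big[\exists^{\ge k_1}y_1\cdots\exists^{\ge k_m}y_m\,\psi\big].\tag{2}$$

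For example, the three pairs $(a,c),(a,d),(b,c)$ satisfy exactly the three prefixes with thresholds $(1,1),(1,2),(2,1)$. The same $\psi$ appears on both sides, so connectedness is preserved. Identity (2) is a logical form of the fact that a finite point set has as many lexicographic standard monomials as points, as described by Cerlienco and Mureddu [4] and by the lex game [6].

## 4 Equality and Unary Quantifier Alternation

The proof of Point 2 in [3] passes through the *unary quantifier alternation fragment* UQAFO. Our construction covers this logic too. Call $R(\bar x)$, $\neg R(\bar x)$, $x=y$, and $x\ne y$ *literals*. The formulas of UQAFO are the $\wedge,\vee$-combinations of formulas of two kinds:

- *Existential* formulas are built by $\wedge,\vee,\exists$ from literals and from universal formulas with at most one free variable.
- *Universal* formulas are built by $\wedge,\vee,\forall$ from literals and from existential formulas with at most one free variable.

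**Corollary 3.** *Point 2 of Theorem 2 remains true when UNFOC is extended with all literals. In particular, every UQAFO formula $\varphi(x)$ has an equivalent simple sum-DHN.*

## 5 Conclusion and Limitations

Two counting identities suffice to relate max- and sum-DHNs to unary negation. The argument also shows where each hypothesis is needed. Bounded degree serves only to bound the number of homomorphisms from a connected pattern. On databases with a bounded number of values such a bound is automatic, so the same proof gives Point 3 there without connectedness.

**Limitations.** We make no claim about the size of the translations. The separation results, complexity bounds, mean aggregation results, and upper bound on unbounded degree in [3] are separate theorems and are not reproved here.

## A Proofs for Section 3

### A.1 From Formulas to Networks

Let $\bar x$ be a nonempty list of variables. A *count in $\bar x$* is an expression $\sum_{\bar y}[\psi(\bar x,\bar y)]$, where $\bar y$ ranges over tuples from the active domain. Here $\psi$ is a conjunction of relational atoms and of negated formulas $\neg\chi(z)$, called *tests*, with $z$ among $\bar x,\bar y$. The *pattern* of the count has values $\bar x,\bar y$, and its facts are the relational atoms of $\psi$. A *term in $\bar x$* is a rational linear combination of counts in $\bar x$.

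Terms in $\bar x$ are closed under products: after renaming summation variables apart,

$$\sum_{\bar y}[\psi]\cdot\sum_{\bar y'}[\psi']=\sum_{\bar y,\bar y'}[\psi\wedge\psi'].$$

Also, if $t$ is a term in $\bar x,y$, then $\sum_y t$ is a term in $\bar x$. Neither operation creates new tests. Both preserve connectedness of patterns, since the first glues two patterns along $\bar x$ and the second leaves them unchanged.

A term *detects* a formula if, on every database and assignment, its value is a natural number that is positive exactly when the formula holds.

**Lemma 4.** *Every UNFOC formula $\varphi$ with free variables among $\bar x$ is detected by a term $t_\varphi$ in $\bar x$ whose tests are subformulas of $\varphi$, up to renaming variables. If $\varphi$ is in UNFO, the coefficients of $t_\varphi$ are positive integers.*

*Proof.* We use induction on $\varphi$. If $\varphi$ is an atom or a negation, let $t_\varphi=[\varphi]$. Further, let

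$$t_{\alpha\wedge\beta}=t_\alpha\,t_\beta,\qquad t_{\alpha\vee\beta}=t_\alpha+t_\beta.$$

For $\varphi=\exists^{\ge k}y\,\alpha$, with $y$ not in $\bar x$, take $t_\alpha$ in $\bar x,y$ and consider

$$e_k=\sum_{\substack{S\subseteq\mathsf{adom}(D)\\|S|=k}}\ \prod_{b\in S}t_\alpha(\bar x,b).$$

This is a natural number, and it is positive exactly when $\varphi$ holds. By (1), it is a fixed rational polynomial without constant coefficient in the terms $p_j=\sum_y t_\alpha^{\,j}$, $1\le j\le k$. Expanding this polynomial gives $t_\varphi$. For $k=1$ we get $t_\varphi=\sum_y t_\alpha$, so in UNFO only positive integer coefficients arise. ∎

**Lemma 5.** *Every UNFOC formula $\varphi(x)$ is equivalent to a simple sum-DHN, which can be taken connected if $\varphi$ is a connected GHML formula. Every UNFO formula $\varphi(x)$ is equivalent to a simple max-DHN.*

*Proof.* Let $\chi_1(x),\dots,\chi_{r-1}(x)$ be the formulas whose negations occur in $\varphi$, ordered by increasing length, and let $\chi_r=\varphi$. Every test in $t_{\chi_i}$ has the form $\neg\chi_j(z)$ with $j<i$. We build $r$ layers such that layer $i$ outputs $([\chi_1],\dots,[\chi_i])$. The classifier then checks that the last component is at least $1$.

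Write $t_{\chi_i}=\sum_s c_sN_s$ with counts $N_s=\sum_{\bar y}[\psi_s(x,\bar y)]$. For each $s$, layer $i$ has a query with the pattern of $N_s$, pointed at $x$, and transformation functions

$$\mu_z(w_1,\dots,w_{i-1})=\sigma\Big(1-\sum_{j\,:\ \neg\chi_j(z)\text{ is a test of }\psi_s}w_j\Big).$$

A homomorphism from this pattern is an assignment that satisfies the atoms of $\psi_s$. It contributes $1$ if it also satisfies the tests, and $0$ otherwise. Hence the result $q_s$ of the query is $N_s$ under sum aggregation and $\min(1,N_s)$ under max aggregation. In both cases,

$$\sigma\Big(\sum_s c_sq_s\Big)=[\chi_i].$$

For sum, this holds because $t_{\chi_i}$ detects $\chi_i$. For max and UNFO, the $c_s$ are positive integers, so $\sum_s c_sq_s$ is a natural number that is positive exactly when $t_{\chi_i}$ is.

If $i>1$, one more query, with a single value, no facts, and $\mu_x=\sigma$, returns the previous embedding. The combination function appends $\sum_s c_sq_s$ to that embedding and applies $\sigma$. This gives the required simple layer.

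Finally, let $\varphi$ be a connected GHML formula. Before running the construction, replace every non-atomic conjunct $\chi(z)$ under a quantifier block by the test $\neg\neg\chi(z)$. Each $\chi_i$ is then a connected GHML formula, and we check by induction that all patterns of $t_{\chi_i}$ are connected. A negation gives a pattern with a single value, and a disjunction gives a sum of terms. For a quantifier block, each disjunct $\psi$ of its matrix has $t_\psi=[\psi]$, whose pattern is connected by assumption. The term of the block arises from these by linear combinations, products, and summation over variables, all of which preserve connectedness. ∎

### A.2 From Networks to Formulas

**Lemma 6.** *Identity (2) holds for every formula $\psi$, database, and assignment to the remaining free variables. If its left side is at most $K$, only $k_1,\dots,k_m\le K$ contribute to its right side.*

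*Proof.* A natural number $n$ is the number of $k\ge1$ with $n\ge k$. Thus, for every formula $\alpha$,

$$\sum_y[\alpha]=\sum_{k\ge1}[\exists^{\ge k}y\,\alpha].$$

Apply this to the innermost sum $\sum_{y_m}$, move $\sum_{k_m}$ to the front, and repeat with $y_{m-1},\dots,y_1$. This gives (2). A true prefix with thresholds $k_1,\dots,k_m$ yields at least $k_1\cdots k_m$ satisfying tuples, which gives the bound. ∎

**Lemma 7.**

1. *Every max-DHN is equivalent to an HML formula.*
2. *For every $B$, every connected DHN is equivalent to a connected GHML formula on databases of degree at most $B$.*

*Proof.* For Point 1, let $L$ be HML and consider all databases. For Point 2, let $L$ be connected GHML and consider those of degree at most $B$.

Call a function of $D^v$ *definable* if it is determined by the truth values at $D^v$ of a fixed finite set of $L$-formulas. Any function of finitely many definable functions is definable. A definable function has finite range, and each of its level sets is defined by an $L$-formula, since $L$ is closed under Boolean operations.

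The initial embedding is constant and thus definable. It suffices to show that a query applied to a definable embedding $\lambda$ has a definable result. By induction, the output of every layer is then definable, and so is the classification.

Let $W$ be the range of $\lambda$, and for $w\in W$ let $\theta_w$ define $\lambda=w$. Let the query be $(F^x,\mu,\mathsf{agg})$, where $F$ has values $x,y_1,\dots,y_m$. For each map $\kappa$ from these values to $W$, put

$$\psi_\kappa=\bigwedge_{R(\bar z)\in F}R(\bar z)\ \wedge\ \bigwedge_z\theta_{\kappa(z)}(z),\qquad N_\kappa=\sum_{\bar y}[\psi_\kappa].$$

Every homomorphism satisfies exactly one $\psi_\kappa$, and it then contributes the fixed vector $\prod_z\mu_z(\kappa(z))$. So the finitely many numbers $N_\kappa$ determine the multiset being aggregated.

For Point 1, the maximum depends only on which $N_\kappa$ are positive. This is determined by the HML formulas $\exists\bar y\,\psi_\kappa$.

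For Point 2, $F$ is connected, so we can order its values, starting with $x$, such that each later value shares a fact with an earlier one. If $a$ is the largest arity, a homomorphism has at most $Ba$ choices for each successive $y_j$. Hence $N_\kappa\le K:=(Ba)^m$. By Lemma 6, $N_\kappa$ is the number of true formulas among

$$\exists^{\ge k_1}y_1\cdots\exists^{\ge k_m}y_m\,\psi_\kappa,\qquad 1\le k_1,\dots,k_m\le K.$$

These are finitely many connected GHML formulas. Thus each $N_\kappa$ is definable, and so is the result of the query. ∎

### A.3 Proof of Theorem 2

Write $\le$ for "is at most as expressive as". Point 1 follows from Lemmas 5 and 7 by the cycle

$$\text{HML}\le\text{UNFO}\le\text{simple max-DHNs}\le\text{max-DHNs}\le\text{HML}.$$

Point 2 is part of Lemma 5. On databases of degree at most $B$, the same two lemmas give

$$\text{connected GHML}\le\text{simple connected sum-DHNs}\le\text{connected sum-DHNs}\le\text{connected GHML},$$

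which is Point 3. ∎

## B Proofs for Section 4

*Proof of Corollary 3.* Allow equalities as conjuncts in counts. The new literals are detected by $1-[R(\bar x)]$, $[x=y]$, and $1-[x=y]$, and the proof of Lemma 4 applies unchanged. In a count in the single variable $x$, an equality between distinct variables involves a summation variable $y$. Remove it by substituting the other variable for $y$ and dropping $\sum_y$, and delete trivial equalities. Once all equalities are gone, the construction of Lemma 5 applies.

For UQAFO, a simultaneous induction shows that every existential formula, and the negation of every universal formula, is equivalent to a formula of the extended logic with the same free variables. De Morgan's laws handle connectives and quantifiers, and a change of kind costs one unary negation. A UQAFO formula $\varphi(x)$ is a $\wedge,\vee$-combination of existential and universal formulas in the single variable $x$. One more unary negation for each universal constituent therefore translates it. ∎
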